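# Higher Order Weak Epiderivatives without Convexity: Multiplier Rules, and Local Mond-Weir Duality for Tame Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Li and Teo proved higher order strong duality and a Kuhn-Tucker rule for Henig minimal solutions of cone-convex set-valued problems. We show that higher order directions can take the place of convexity. Consider a local Henig minimal solution satisfying a subregularity condition. Suppose that the decision space has finite dimension $n$, the image spaces are Gâteaux smooth Banach spaces, and the objective cone has a bounded base. Then, for arbitrary set-valued maps, one pair of linear multipliers supports a whole weak composed epiderivative formed with at most $n+2$ directions, and this number is sharp. For finite-dimensional tame (for instance, semialgebraic) data, this epiderivative is a higher order weak adjacent epiderivative. It yields a local Henig maximal solution of a Mond-Weir dual whose sign constraint is tightened by an arbitrarily small amount. Examples show that locality, tightening and tameness cannot be omitted. For convex data in normed spaces, global strong duality holds without tightening and without Lipschitz or domination hypotheses.

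**Keywords:** Higher order weak epiderivative; Mond-Weir duality; Kuhn-Tucker conditions; Henig efficiency; Nonconvex set-valued optimization.

## 1 Introduction

Epiderivatives describe a set-valued map through tangent sets to its epigraph [1]. Using the higher order tangent sets of [2], Chen, Li and Teo [3] defined higher order weak epiderivatives. Their strong duality theorem [3, Theorem 4.2] turns a Henig minimal solution into a maximal solution of a Mond-Weir type dual, and its proof gives a Kuhn-Tucker rule [3, Theorem 6.1]. The theorem assumes cone-convexity, a Slater condition, a pseudo-Lipschitz condition and two domination properties.

Later work developed weakly generalized epiderivatives [4, 5], limit sets [6] and radial derivatives [7]. As far as we know, the strong duality theorems in this line retain some generalized convexity, such as near cone-subconvexlikeness. Other higher order necessary conditions appear in [8, 9], and second order composed derivatives in [10]. For nonconvex problems one may also use limiting normals [11], or replace linear multipliers by convex processes [12].

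The closest predecessor of our multiplier rule is due to Gfrerer [13]. For finite-dimensional scalar problems with a nonconvex set constraint, he linearizes repeatedly and obtains a multiplier that is a regular normal to an iterated contingent cone. The idea of enlarging the lineality space at each step is his. Applied to an epigraph, that count involves the dimensions of all the spaces. We show that only the decision space matters, and we determine the exact count.

We keep linear multipliers and a single inequality on a whole epiderivative, and we let the directions vary. At a local Henig minimal solution satisfying the subregularity condition (CQ) of Section 4, we prove the following.

1. If $\dim X=n$, the image spaces are Gâteaux smooth Banach spaces and the base is bounded, then the Kuhn-Tucker rule holds for arbitrary maps with at most $n+2$ composed directions (Theorem 5.1). This bound is attained for every $n\ge1$.
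2. If, in addition, all spaces are finite-dimensional and the data are tame, then strong duality holds locally, with the epiderivatives of [3] and a slightly tightened sign constraint (Theorem 4.2(ii)). We know of no earlier Mond-Weir strong duality theorem of this kind without a convexity assumption.
3. For convex data in normed spaces, strong duality holds globally without the Lipschitz and domination hypotheses (Theorem 4.2(i)). This contains [3, Theorem 4.2].

Section 2 treats tangent sets and proves a separation result for nonconvex cones. Section 3 passes to epiderivatives. Duality is studied in Section 4, and the Kuhn-Tucker rule and its sharpness in Section 5.

## 2 Preliminaries and Higher Order Tangent Sets

Let $X,Y,Z$ be real normed spaces. Let $C\subset Y$ and $D\subset Z$ be nontrivial pointed closed convex cones with nonempty interiors, and let $C^*,D^*$ be their dual cones. We fix a base $B$ of $C$, that is, a convex set with $C=\operatorname{cone}B$ and $\delta=\inf_{b\in B}\|b\|>0$. With $U$ the closed unit ball of $Y$, put
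$$C_\varepsilon(B)=\operatorname{cone}(B+\varepsilon U)\quad(0<\varepsilon<\delta),\qquad C^\triangle(B)=\{\lambda\in Y^*\mid \inf\lambda(B)>0\}.$$
Each $C_\varepsilon(B)$ is a convex cone different from $Y$, and its interior contains $C\setminus\{0\}$.

For $F:X\to2^Y$ and $G:X\to2^Z$, let
$$E=\operatorname{epi}(F,G)=\{(x,y,z)\mid y\in F(x)+C,\ z\in G(x)+D\}.$$
This set is convex if $F$ is $C$-convex and $G$ is $D$-convex. To a pair $(\lambda,\mu)\in Y^*\times Z^*$ we associate the functional $\ell(x,y,z)=\lambda(y)+\mu(z)$.

**Definition 2.1** ([2]) Let $K$ be a subset of a normed space, $p\in K$, and $\mathbf d=(d_1,\dots,d_{m-1})$ a list of vectors, $m\ge1$. Put
$$\gamma(h)=p+\sum_{i=1}^{m-1}h^id_i,\qquad K_h=h^{-m}(K-\gamma(h)).$$
The $m$th-order contingent and adjacent sets are
$$T^{(m)}_K(p,\mathbf d)=\{q\mid\liminf_{h\to0^+}\operatorname{dist}(q,K_h)=0\},\qquad T^{\flat(m)}_K(p,\mathbf d)=\{q\mid\lim_{h\to0^+}\operatorname{dist}(q,K_h)=0\}.$$
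The contingent cone $T^{(1)}_K(p)$ is written $T_K(p)$.

**Definition 2.2** A list $(d_1,\dots,d_k)$, $k\ge0$, is a *chain* for $K$ at $p$ if $d_j\in T_{j-1}$ for each $j$, where $T_0=T_K(p)$ and $T_j=T_{T_{j-1}}(d_j)$. Its *composed cone* is $T^c_K(p,d_1,\dots,d_k)=T_k$.

All these sets are closed. We use three elementary facts.

- **(T1)** If $L$ is a cone with $K+L\subset K$, then each of the above sets $T$ satisfies $T+L\subset T$.
- **(T2)** If $K$ is a cone and $d\in K$, then $T_K(d)+\mathbb Rd=T_K(d)$. Indeed, $(1+st)(d+tq)=d+t(sd+(1+st)q)$.
- **(T3)** If $\varphi$ is continuous and sublinear, $\varphi\ge0$ on $K$, $d\in K$ and $\varphi(d)\le0$, then $\varphi\ge0$ on $T_K(d)$. Indeed, $\varphi(d+tq)\le t\varphi(q)$.

**Proposition 2.1** *Let $K$ be convex and $p\in K$.*

(i) *If $0\in T^{\flat(m)}_K(p,\mathbf d)$, then $\operatorname{cone}(K-p)\subset T^{\flat(m)}_K(p,\mathbf d)$.*

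(ii) *If every $d_i$ lies in $K-p$, then $\mathbf d$ is a chain and*
$$T^{\flat(m)}_K(p,\mathbf d)=T^{(m)}_K(p,\mathbf d)=T^c_K(p,\mathbf d)=\operatorname{cl}\big(\operatorname{cone}(K-p)+\operatorname{span}\mathbf d\big).$$

**Proof.** (i) Choose $q_h\to0$ with $p_h=\gamma(h)+h^mq_h\in K$. For $p'\in K$, $s\ge0$ and small $h$, we have $p_h+sh^m(p'-p_h)\in K$. Thus $K_h$ contains $q_h+s(p'-p_h)$, which tends to $s(p'-p)$.

(ii) Every $K_h$ lies in $\operatorname{cone}(K-p)+\operatorname{span}\mathbf d$. Conversely, let $p'\in K$, $s\ge0$ and $s_i\in\mathbb R$. For small $h$, the point
$$p+\sum_i(h^i+s_ih^m)d_i+sh^m(p'-p)$$
is a convex combination of points of $K$. This proves the formula for the first two sets. For the third, iterate the identity $T_T(d)=\operatorname{cl}(T+\mathbb Rd)$, valid for a closed convex cone $T$ and $d\in T$. □

The directions used in [3] are those of (ii). So composed cones coincide with the tangent sets of [3] under the hypotheses of that paper.

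Fix a polynomially bounded o-minimal structure on the real field, and call its sets and maps *tame*. Semialgebraic sets and globally subanalytic sets are two examples. We use the following facts from [14].

- Sets defined by first-order formulas from tame sets are tame.
- Tame families of nonempty sets have tame selections.
- A tame function on $(0,\tau)$ is $C^1$, monotone and of constant sign near $0$. If it tends to $0$, it is $O(t^\alpha)$ for some $\alpha>0$.
- A tame set has a finite tame $C^1$ Whitney stratification.

For a closed set $K\subset\mathbb R^N$, the limiting normal cone $N_K(p)$ consists of the limits of regular (Fréchet) normals at points of $K$ tending to $p$. Part (i) of the next lemma is a form of the projection formula of [15].

**Lemma 2.1** (i) *If $K$ is closed and tame and $p:(0,\tau)\to K$ is tame, then $N_K(p(t))$ annihilates $p'(t)$ for all small $t$.*

(ii) *If $r:(0,\tau)\to\mathbb R^N\setminus\{0\}$ is tame and $r(t)\to0$, then $r'(t)\ne0$ for small $t$, and $r/\|r\|$ and $r'/\|r'\|$ have the same limit at $0$.*

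**Proof.** (i) For small $t$ the curve stays in one Whitney stratum of $K$. A regular normal annihilates the tangent space of the stratum through its base point. Whitney's condition (a) passes this property to limiting normals.

(ii) The map $r$ is not constant near $0$, so $r'\neq0$ there. The bounded tame map $r'/\|r'\|$ has a limit $u$. Integration gives $r(t)=(u+o(1))\int_0^t\|r'\|$. □

We next show that composed cones of tame sets are adjacent sets of higher order. Lists padded with zeros were considered, for general sets, in [16].

**Proposition 2.2** *Let $K\subset\mathbb R^N$ be tame, and let $(d_1,\dots,d_k)$ be a chain for $K$ at $p$ with composed cone $T$. There are integers $1\le i_1<\dots<i_k<m$ such that, for every $q$,*
$$\lim_{h\to0^+}h^{-m}\operatorname{dist}\Big(p+\sum_{j=1}^kh^{i_j}d_j+h^mq,\ K\Big)=\operatorname{dist}(q,T).\tag{1}$$
*Hence $T=T_K^{\flat(m)}(p,\mathbf d)$, where $\mathbf d$ has $d_j$ in position $i_j$ and zeros elsewhere.*

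**Proof.** Use the Euclidean norm, and put $T_0=T_K(p)$. The bounded tame function $t\mapsto\operatorname{dist}(q,(K-p)/t)$ has a limit at $0$. By compactness of balls, this limit is $\operatorname{dist}(q,T_0)$. This settles the case $k=0$, with $m=1$.

The distance functions are 1-Lipschitz, so they converge uniformly on each ball. The uniform error is a tame function of $t$. Thus, for every $R>0$, there is $\alpha>0$ with
$$\sup_{\|q\|\le R}\big|\operatorname{dist}(q,(K-p)/t)-\operatorname{dist}(q,T_0)\big|=O(t^\alpha).\tag{2}$$

Let $k\ge1$, and apply induction to the chain $(d_2,\dots,d_k)$ for the tame set $T_0$ at $d_1$. We obtain $1\le i_2'<\dots<i_k'<m'$, independent of $q$, such that
$$h^{-m'}\operatorname{dist}(\sigma(h),T_0)\to\operatorname{dist}(q,T),\qquad \sigma(h)=d_1+\sum_{j\ge2}h^{i_j'}d_j+h^{m'}q.$$
Take $R=\|d_1\|+1$ in (2), and choose an integer $i_1>m'/\alpha$. Set $i_j=i_1+i_j'$ and $m=i_1+m'$. With $t=h^{i_1}$, the expression on the left of (1) equals
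$$h^{-m'}\operatorname{dist}(\sigma(h),(K-p)/t)=h^{-m'}\operatorname{dist}(\sigma(h),T_0)+O(h^{i_1\alpha-m'}).$$
This proves (1). □

Call a Banach space *Gâteaux smooth* if it has an equivalent norm that is Gâteaux differentiable away from $0$. This class contains all separable and all reflexive Banach spaces. It is stable under finite products and closed subspaces.

On such a space the following variational principle holds [17, Theorem I.2.3]. If $\Phi$ is proper, lower semicontinuous and bounded below, then $\Phi+g$ attains its minimum for some Lipschitz, Gâteaux differentiable function $g$ with $\sup\|g'\|$ as small as we please.

The next result replaces the separation theorem for convex sets. Its first step follows the idea of [13], and its last step is the usual argument for fuzzy sum rules [18].

**Proposition 2.3** *Let $P=V\oplus W$ be a Banach space, where $\dim V=\nu<\infty$ and $W$ is a closed Gâteaux smooth subspace. Let $T\subset P$ be a nonempty closed cone. Let $\varphi$ be continuous and sublinear on $P$, zero on $V$, and nonnegative on $T$.*

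*For every $\eta>0$ there are a chain for $T$ at $0$ of length at most $\nu+1$ and functionals $\ell,\ell_0\in P^*$ vanishing on $V$ such that $\ell_0\le\varphi$, $\|\ell-\ell_0\|\le\eta$, and $\ell\ge0$ on the composed cone of the chain.*

**Proof.** Let $\Pi$ be the projection onto $W$ along $V$. Sublinearity gives $\varphi=\varphi\circ\Pi$.

*Step 1.* Start with $T_0=T$ and $L_0=\{0\}$. As long as $T_j\cap V\not\subset L_j$, choose $d_{j+1}\in(T_j\cap V)\setminus L_j$ and put
$$T_{j+1}=T_{T_j}(d_{j+1}),\qquad L_{j+1}=L_j+\mathbb Rd_{j+1}.$$
By (T1)-(T3), we have $T_j+L_j=T_j$ and $\varphi\ge0$ on $T_j$ at every stage. The process stops at some $k\le\nu$, with $T_k\cap V=L_k$.

*Step 2.* We show that $S=\Pi T_k$ is closed. Write $V=L_k\oplus V'$, and let $w_i\in S$ converge to $w$. Choose $v_i\in V'$ with $v_i+w_i\in T_k$. If $(v_i)$ were unbounded, a subsequence of $(v_i+w_i)/\|v_i\|$ would converge to a unit vector of $T_k\cap V'=\{0\}$. So $(v_i)$ has a cluster point $v$, and $v+w\in T_k$.

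*Step 3.* Let $|\cdot|$ be an equivalent Gâteaux differentiable norm on $W$. On $W\times W$ define
$$\Phi(w,w')=\varphi(w')+|w-w'|^2\quad\text{for }w\in S,$$
and $\Phi=+\infty$ otherwise. This function is lower semicontinuous. It is bounded below because $\varphi$ is Lipschitz and nonnegative on $S$. Let $\Phi+g$ attain its minimum at $(\bar w,\bar w')$, with $g$ as in the variational principle.

Denote by $J$ the derivative of $|\cdot|^2$ at $\bar w-\bar w'$, and by $g_1,g_2$ the partial derivatives of $g$ at $(\bar w,\bar w')$. Both $g$ and $|\cdot|^2$ are locally Lipschitz and Gâteaux differentiable, hence Hadamard differentiable. Minimality in $w$ therefore gives $J+g_1\ge0$ on $T_S(\bar w)$. Minimality in $w'$, together with $\varphi(\bar w'+tq)\le\varphi(\bar w')+t\varphi(q)$, gives $J-g_2\le\varphi$ on $W$.

Put $\ell=(J+g_1)\circ\Pi$ and $\ell_0=(J-g_2)\circ\Pi$. Then $\|\ell-\ell_0\|\le\eta$ if $\sup\|g'\|$ is small enough. Finally, choose $d_{k+1}\in T_k$ with $\Pi d_{k+1}=\bar w$. The map $\Pi$ sends $T_{T_k}(d_{k+1})$ into $T_S(\bar w)$, so $\ell\ge0$ on $T_{T_k}(d_{k+1})$. □

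## 3 Higher Order Weak Epiderivatives

For $H\subset Y\times Z$, let $\operatorname{WMin}H$ be the set of $w\in H$ with $H\cap(w-\operatorname{int}(C\times D))=\emptyset$. The set $H$ has the *weak domination property* if
$$H\subset\operatorname{WMin}H+\big(\operatorname{int}(C\times D)\cup\{0\}\big).$$
For $T\subset X\times Y\times Z$, write $T(x)=\{(y,z)\mid(x,y,z)\in T\}$.

**Definition 3.1** Let $p\in E$. The $m$th-order *weak adjacent epiderivative* [3] and, for a chain $\mathbf d$, the *weak composed epiderivative* of $(F,G)$ are
$$D_w^{\flat(m)}(F,G)(p,\mathbf d)(x)=\operatorname{WMin}\big[T_E^{\flat(m)}(p,\mathbf d)(x)\big],$$
$$D_w^{c}(F,G)(p,\mathbf d)(x)=\operatorname{WMin}\big[T_E^{c}(p,\mathbf d)(x)\big].$$
If $\Delta$ is either of these maps, we say that $(\lambda,\mu)$ *supports* $\Delta$ when
$$(0,0)\in\Delta(0)\quad\text{and}\quad\lambda(y)+\mu(z)\ge0\ \text{ for all }(y,z)\in\Delta(X).$$

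The first requirement prevents the inequality from holding merely because $\Delta$ is empty. Part (i) below is in substance a known property of infimal sets [19].

**Proposition 3.1** *Let $\Delta$ be as above, let $T$ be the tangent set defining it, and let $(\lambda,\mu)\in C^*\times D^*$ be nonzero.*

(i) *$T(x)$ has the weak domination property if and only if $T(x)\ne Y\times Z$.*

(ii) *If $0\in T$ and $\ell\ge0$ on $T$, then $(\lambda,\mu)$ supports $\Delta$, and every $T(x)$ has the weak domination property.*

(iii) *If $(\lambda,\mu)$ supports $\Delta$, then $0\in T$ and $\ell\ge0$ on the intersection of $T$ with a neighborhood of $0$.*

**Proof.** Fix $c\in\operatorname{int}(C\times D)$. Each $T(x)$ is closed, and by (T1) it is stable under addition of $C\times D$.

(i) The whole space has no weakly minimal point. Suppose that $T(x)\ne Y\times Z$ and $w\in T(x)$. The set $\{t\ge0\mid w-tc\in T(x)\}$ is bounded, since the sets $w-tc+C\times D$ increase to $Y\times Z$. If $t^*$ is its maximum, then $w-t^*c$ is weakly minimal in $T(x)$.

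(ii) The functional $(\lambda,\mu)$ is negative on $-\operatorname{int}(C\times D)$. Hence $(0,0)\in\Delta(0)$, and no $T(x)$ is the whole space.

(iii) We have $0\in T$ and $-c\notin T(0)$. Since $T$ is closed, $-c\notin T(x)$ for all $x$ near $0$. For these $x$, part (i) gives $T(x)\subset\Delta(x)+C\times D$. □

**Proposition 3.2** *Let a nonzero pair $(\lambda,\mu)\in C^*\times D^*$ support $D_w^{\flat(m)}(F,G)(p,\mathbf d)$.*

(i) *If $E$ is convex, then $\ell\ge0$ on $E-p$.*

(ii) *If the spaces are finite-dimensional and $E$ is tame, then $-\ell\in N_{\operatorname{cl}E}(p)$.*

**Proof.** Part (i) follows from Propositions 3.1(iii) and 2.1(i).

For (ii), use the Euclidean norm and put $T=T_E^{\flat(m)}(p,\mathbf d)$. Each function $h\mapsto\operatorname{dist}(q,E_h)$ is tame, so $T=T_E^{(m)}(p,\mathbf d)$. By Proposition 3.1(iii), there is a closed ball $O$ centered at $0$ with $\ell\ge0$ on $T\cap O$.

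For small $h$, let $q_h$ minimize $\ell(q)+\|q\|^2$ on $O\cap\operatorname{cl}E_h$. Since $0\in T$, the minimum values have upper limit at most $0$. Every cluster point $q$ of $(q_h)$ thus lies in $T\cap O$ and satisfies $\ell(q)+\|q\|^2\le0$. Hence $q_h\to0$.

For small $h$, the vector $-\ell-2q_h$ is therefore a regular normal to $\operatorname{cl}E_h$ at $q_h$, and so to $\operatorname{cl}E$ at $\gamma(h)+h^mq_h$. Let $h\to0^+$. □

## 4 Higher Order Mond-Weir Type Duality

We study the problem
$$\text{(SOP)}\qquad\min F(x)\quad\text{s.t.}\quad x\in A:=\{x\in X\mid G(x)\cap(-D)\ne\emptyset\}.$$
Throughout this section and the next, $x_0\in A$, $y_0\in F(x_0)$, $z_0\in G(x_0)\cap(-D)$ and $p_0=(x_0,y_0,z_0)$.

**Definition 4.1** The pair $(x_0,y_0)$ is a *local Henig minimal solution* of (SOP) if
$$(F(A\cap N_0)-y_0)\cap(-\operatorname{int}C_\varepsilon(B))=\emptyset$$
for some $\varepsilon\in(0,\delta)$ and some neighborhood $N_0$ of $x_0$.

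For $\kappa\ge0$, define the dual problem $(\mathrm{DSOP}_\kappa)$ as follows. Its variables are a point $\hat p=(\hat x,\hat y,\hat z)$ with $\hat y\in F(\hat x)$ and $\hat z\in G(\hat x)$, a list $\mathbf d$ of any length $m-1$, and a pair $(\lambda,\mu)$. The problem is to maximize $\hat y$ subject to
$$(\lambda,\mu)\text{ supports }D_w^{\flat(m)}(F,G)(\hat p,\mathbf d),\tag{3}$$
$$\mu(\hat z)\ge\kappa\|\mu\|\operatorname{dist}\big(\hat z,(-D)\cap\ker\mu\big),\tag{4}$$
$$\lambda\in C^\triangle(B),\qquad\mu\in D^*.\tag{5}$$
For $\kappa=0$, condition (4) is the sign constraint $\mu(\hat z)\ge0$ of [3]. If $Z=\mathbb R$, it is equivalent to that constraint for every $\kappa\le1$.

**Definition 4.2** A feasible solution $(p_0,\mathbf d,\lambda_0,\mu_0)$ of $(\mathrm{DSOP}_\kappa)$ is *maximal* if no feasible solution has $\hat y-y_0\in C\setminus\{0\}$. It is *local Henig maximal* if, for some $\varepsilon\in(0,\delta)$, no feasible solution with $(\hat p,\lambda)$ in some fixed neighborhood of $(p_0,\lambda_0)$ has $\hat y-y_0\in C_\varepsilon(B)\setminus\{0\}$.

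The local notion places no restriction on the order, the directions or the multiplier $\mu$ of the competitors.

**Theorem 4.1** (Weak duality)

(i) *If $E$ is convex and $\kappa\ge0$, then every feasible solution of $(\mathrm{DSOP}_\kappa)$ satisfies $\lambda(\hat y)\le\lambda(y_0)$.*

(ii) *Let $X,Y,Z$ be finite-dimensional, let $E$ and $D$ be tame, and let $\kappa>0$. For each $\eta>0$, every feasible solution of $(\mathrm{DSOP}_\kappa)$ with $\hat p$ sufficiently close to $p_0$ satisfies*
$$\lambda(\hat y-y_0)\le\eta\|\lambda\|\,\|\hat y-y_0\|.$$

**Proof.** (i) Proposition 3.2(i) gives $\lambda(y_0-\hat y)\ge\mu(\hat z)-\mu(z_0)\ge0$.

(ii) A change of norms alters $\kappa$ and $\eta$ only by constant factors, so we use Euclidean norms. Consider the tame set of all $(\hat p,\lambda,\mu,\pi)$ such that
$$\hat p\in\operatorname{cl}E,\quad-\ell\in N_{\operatorname{cl}E}(\hat p),\quad\|\lambda\|=1,\quad\mu\in D^*,\quad\pi\in-D,\quad\mu(\pi)=0,$$
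$$\mu(\hat z)\ge\kappa\|\mu\|\,\|\hat z-\pi\|,\qquad\lambda(\hat y-y_0)>\eta\|\hat y-y_0\|.$$
Suppose that the assertion fails. By Proposition 3.2(ii), this set has elements with $\|\hat p-p_0\|$ positive and arbitrarily small. Tame selection gives a tame $C^1$ curve in the set, defined for $0<t<\tau$, with $\|\hat p(t)-p_0\|=t$. We do not need $\mu(t)$ to be bounded. By Lemma 2.1(i), for small $t$,
$$\lambda(\hat y')+\mu(\hat z')=0.\tag{6}$$

We have $\hat y\ne y_0$ and $\hat y\to y_0$. Lemma 2.1(ii), applied to $\hat y-y_0$, gives $\lambda(\hat y')\ge\frac\eta2\|\hat y'\|>0$ for small $t$.

The function $s\mapsto\mu(t)(\pi(s))$ is nonpositive and vanishes at $s=t$. Hence $\mu(\pi')=0$, and $\mu(\hat z')=\mu(r')$ for $r=\hat z-\pi$. If $\mu$ or $r$ vanishes identically near $0$, then $\mu(\hat z')=0$.

Otherwise neither vanishes for small $t$, and
$$\kappa\|\mu\|\,\|r\|\le\mu(r)=\mu(\hat z)\le\mu(\hat z-z_0)\le\|\mu\|\,t.$$
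Thus $r\to0$, and Lemma 2.1(ii) gives $\mu(r')\ge\frac\kappa2\|\mu\|\,\|r'\|\ge0$ for small $t$. In both cases the left side of (6) is positive, a contradiction. □

Our constraint qualification is the following metric subregularity condition.

**(CQ)** There is $\rho>0$ such that, for every $(x,y,z)\in E$ near $p_0$, some $x'\in A$ and $y'\in F(x')+C$ satisfy
$$\|x'-x\|+\|y'-y\|\le\rho\operatorname{dist}(z,-D).$$

**Lemma 4.1** *If $E$ is convex and contains a point $(\bar x,\bar y,\bar z)$ with $\bar z\in-\operatorname{int}D$, then (CQ) holds.*

**Proof.** Let the closed ball of radius $r>0$ about $\bar z$ lie in $-D$. Take $(x,y,z)\in E$ near $p_0$, and put $s=\operatorname{dist}(z,-D)$. If $s=0$, then $x\in A$.

Otherwise choose $z_1\in-D$ with $\|z-z_1\|\le2s$, and put $t=2s/(2s+r)$. Then
$$(1-t)z+t\bar z=(1-t)z_1+t\Big(\bar z+\frac r{2s}(z-z_1)\Big)\in-D.$$
So we may take $(x',y')=(1-t)(x,y)+t(\bar x,\bar y)$. □

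Put $Z_0=-D+\mathbb Rz_0$. A vector $(u,v,w)$ is called *critical* if $v\in-C$ and $w\in\operatorname{cl}Z_0$. A pair $(\lambda,\mu)\in C^\triangle(B)\times D^*$ with $\mu(z_0)=0$ is called *admissible*. For an admissible pair, $\ell\le0$ on all critical vectors.

**Proposition 4.1** *Let $(x_0,y_0)$ be a local Henig minimal solution of (SOP), and let (CQ) hold. Let $\mathbf d$ be a possibly empty chain of critical vectors for $E$ at $p_0$, with composed cone $T$.*

(i) *If $T$ is convex, then $\ell\ge0$ on $T$ for some admissible pair.*

(ii) *Suppose that $\dim X=n<\infty$, that $Y,Z$ are Gâteaux smooth Banach spaces, and that $B$ is bounded. Then $\mathbf d$ can be prolonged by at most $n+2$ vectors so that $\ell\ge0$ on the new composed cone for some admissible pair. If $z_0=0$, then $n+1$ vectors suffice.*

**Proof.** Take $\varepsilon$ from Definition 4.1, fix $e\in B$, and consider the Gerstewitz functional [20]
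$$\xi(y)=\inf\{t\in\mathbb R\mid y\in te-C_\varepsilon(B)\}.$$
It is finite and sublinear, with $\xi(y)\le\|y\|/\varepsilon$ and $\xi(-e)\le-1$. It is nonpositive on $-C_\varepsilon(B)$, and $\xi(y)<0$ implies $y\in-\operatorname{int}C_\varepsilon(B)$.

A linear functional $\lambda_0\le\xi$ is nonnegative on $B+\varepsilon U$ and satisfies $\lambda_0(e)\ge1$. Therefore
$$\inf\lambda_0(B)\ge\varepsilon\|\lambda_0\|\ge\varepsilon/\|e\|.\tag{7}$$

Let $(x,y,z)\in E$ be near $p_0$, and take $(x',y')$ from (CQ). Then $x'\in A\cap N_0$. Since $\operatorname{int}C_\varepsilon(B)+C\subset\operatorname{int}C_\varepsilon(B)$, minimality gives $\xi(y'-y_0)\ge0$. Consequently,
$$\xi(y-y_0)+(\rho/\varepsilon)\operatorname{dist}(z,-D)\ge0.\tag{8}$$
Define the continuous sublinear function
$$\varphi(u,v,w)=\xi(v)+(\rho/\varepsilon)\operatorname{dist}(w,Z_0).$$

Suppose that $p_0+t_i(u_i,v_i,w_i)\in E$, with $t_i\to0^+$ and $(u_i,v_i,w_i)\to(u,v,w)$. For $w'\in Z_0$ we have $z_0+t_iw'\in-D$ eventually. So (8) gives
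$$\xi(v_i)+(\rho/\varepsilon)\|w_i-w'\|\ge0.$$
Passing to the limit and taking the infimum over $w'$, we get $\varphi\ge0$ on $T_E(p_0)$. Since $\varphi\le0$ on critical vectors, (T3) gives $\varphi\ge0$ on $T$. Note also that $\varphi$ vanishes on
$$V=X\times\{0\}\times\mathbb Rz_0.$$

(i) The function $\psi(q)=\inf_{q'\in T}\varphi(q+q')$ is sublinear, and it is finite because $\psi(q)\ge-\varphi(-q)$. By the Hahn-Banach theorem it has a linear minorant $\ell$. Then $\ell\le\varphi$, and $\ell(-q)\le\psi(-q)\le0$ for $q\in T$.

Thus $\ell$ is continuous and vanishes on $V$. It therefore comes from a pair $(\lambda,\mu)$ with $\mu(z_0)=0$. We have $\lambda\le\xi$, so $\lambda\in C^\triangle(B)$ by (7). Finally, $\mu\in D^*$ because $\varphi$ vanishes on $\{0\}\times\{0\}\times(-D)$.

(ii) Choose a closed complement $Z_1$ of $\mathbb Rz_0$ in $Z$, and apply Proposition 2.3 with $W=\{0\}\times Y\times Z_1$. Here $\nu=n+1$ if $z_0\ne0$, and $\nu=n$ if $z_0=0$. We obtain a prolongation of the required length and functionals $\ell,\ell_0$. They come from pairs $(\lambda,\mu)$ and $(\lambda_0,\mu_0)$, with $\mu(z_0)=0$ and $\lambda_0\le\xi$.

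Since $B$ is bounded, (7) gives $\lambda\in C^\triangle(B)$ when $\eta$ is small. By (T1), the new composed cone contains $\{0\}\times C\times D$. Hence $\mu\in D^*$. □

**Theorem 4.2** (Strong duality) *Let $(x_0,y_0)$ be a local Henig minimal solution of (SOP), and let (CQ) hold.*

(i) *Suppose that $E$ is convex. There is an admissible pair $(\lambda_0,\mu_0)$ such that $(p_0,\mathbf d,\lambda_0,\mu_0)$ is a maximal solution of $(\mathrm{DSOP}_\kappa)$ for every $\kappa\ge0$, every $m\ge1$, and every list $\mathbf d$ of $m-1$ critical vectors with $0\in T_E^{\flat(m)}(p_0,\mathbf d)$.*

(ii) *Suppose that $X,Y,Z$ are finite-dimensional, $\dim X=n$, $B$ is bounded, and $E$ and $D$ are tame. There are an order $m$, a list $\mathbf d$ with at most $n+2$ nonzero entries, and an admissible pair $(\lambda_0,\mu_0)$ such that $(p_0,\mathbf d,\lambda_0,\mu_0)$ is a local Henig maximal solution of $(\mathrm{DSOP}_\kappa)$ for every $\kappa>0$.*

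**Proof.** Every admissible pair satisfies (4) and (5) at $p_0$, since both sides of (4) are zero.

(i) The cone $T_E(p_0)$ is convex and contains $E-p_0$. Proposition 4.1(i) gives an admissible pair $(\lambda_0,\mu_0)$ whose functional $\ell$ is nonnegative on $E-p_0$. If $\gamma(h)+h^mq_h\in E$, then
$$0\le\sum_ih^i\ell(d_i)+h^m\ell(q_h)\le h^m\ell(q_h).$$
So $\ell\ge0$ on $T_E^{\flat(m)}(p_0,\mathbf d)$, and Proposition 3.1(ii) gives (3).

A feasible solution with $\hat y-y_0\in C\setminus\{0\}$ would have $\lambda(\hat y)>\lambda(y_0)$. This contradicts Theorem 4.1(i).

(ii) Apply Proposition 4.1(ii) to the empty chain. By Proposition 2.2, the resulting composed cone equals $T_E^{\flat(m)}(p_0,\mathbf d)$ for some list with at most $n+2$ nonzero entries. Proposition 3.1(ii) gives (3).

Put $\theta=\inf\lambda_0(B)>0$ and $\beta=\sup_{b\in B}\|b\|$. Fix a small $\varepsilon>0$. For all $\lambda$ near $\lambda_0$, we have $\lambda\ge\theta/2$ on $B+\varepsilon U$ and $\|\lambda\|\le2\|\lambda_0\|$. Hence
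$$\lambda(y)\ge2\eta\|\lambda\|\,\|y\|\quad\text{for all }y\in C_\varepsilon(B),\qquad\text{where }\eta=\frac{\theta}{8(\beta+\varepsilon)\|\lambda_0\|}.$$
Theorem 4.1(ii), with this $\eta$, proves local Henig maximality. □

**Remark 4.1** The dual in [3] uses separate epiderivatives of $F$ and $G$. By [3, Proposition 4.1], their product lies in the joint epiderivative plus $C\times D$, provided that $G+D$ is pseudo-Lipschitzian at $(x_0,z_0)$ and the joint tangent fibres have the weak domination property. The latter condition holds here by Proposition 3.1(ii). So, under that Lipschitz condition, the multipliers in both parts of Theorem 4.2 also satisfy the separated inequality.

**Remark 4.2** Part (i) contains [3, Theorem 4.2], where the Slater point is taken in $\operatorname{dom}F$, as its proof requires. Indeed, Lemma 4.1 gives (CQ). The directions of [3] are critical and belong to $E-p_0$, so Proposition 2.1(ii) applies. Remark 4.1 then gives feasibility for the dual of [3].

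For maximality, it suffices to see that the feasible solutions of that dual are feasible for $(\mathrm{DSOP}_0)$. At $\hat p$, the tangent sets to $\operatorname{epi}F$ and $\operatorname{epi}G$ are closed convex cones. The last hypothesis of [3, Theorem 4.2] says that their nonempty fibres over $x_0-\hat x$ are not the whole space. For a closed convex cone this forces every fibre to be proper. The proof of Proposition 3.1(i) now extends the dual inequality to the products of the fibres, and these products contain the fibres of the joint tangent set.

The removed hypothesis is severe. For $m\ge2$ it excludes even $F(x)=\{x^2\}$ on $\mathbb R$. If $(u_1,v_1)\in\operatorname{epi}F$ and $\hat x\ne u_1$, then the midpoint of $(u_1,v_1)$ and $(\hat x,\hat x^2)$ is interior to $\operatorname{epi}F$. By Proposition 2.1(ii), the tangent set is the whole plane.

**Example 4.1** We show that the restrictions in Theorem 4.2(ii) are needed. Let $Y=\mathbb R$, $C=\mathbb R_+$, $F=\{f\}$ and $G=\{g\}$, with $f,g$ of class $C^1$. If $\mu\in D^*$ and $f'(\hat x)+\mu\circ g'(\hat x)=0$, then every positive multiple of $(1,\mu)$ satisfies (3) with $m=1$.

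(a) *The case $\kappa=0$ fails.* Take $X=Z=\mathbb R^2$, $D=\mathbb R_+^2$, $f(x)=-x_1-x_2^3$ and $g(x)=x$. The origin is a global minimizer. Projection onto $-D$ verifies (CQ). For $t>0$, the choice $\hat x=(-2t^3,t)$, $\mu=(1,3t^2)$ is feasible for $(\mathrm{DSOP}_0)$, because $\mu(\hat z)=t^3$. But $f(\hat x)=t^3>f(0)$.

(b) *Global maximality fails.* Take $g=0$ and $f(x)=x^4-2x^2$. The point $\hat x=0$ is dual feasible, and its value exceeds the minimum. Since this point is also primal feasible, converse duality fails as well.

(c) *Tameness cannot be omitted.* Take $g=0$ and $f(x)=x^4(2+\sin(1/x))$, with $f(0)=0$. Critical points with positive values accumulate at the minimizer $0$.

**Example 4.2** The order $m$ in Theorem 4.2(ii) cannot be bounded in terms of the dimensions. Let $X=Z=\mathbb R$, $D=\mathbb R_+$, $G\equiv\{0\}$, $Y=\mathbb R^2$, and
$$C=\{(s,t)\mid t\ge2|s|\},\qquad B=\{(s,1)\mid|s|\le1/2\}.\tag{9}$$
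For an integer $k\ge1$, put $\psi(s)=-|s|+|s|^{1+1/k}$ for $|s|\le1$, and $\psi(s)=0$ otherwise. Let $F\equiv\operatorname{epi}\psi$. The function $\psi$ is semialgebraic and 1-Lipschitz, and $\psi(s)\ge-|s|$. So the origin is Henig minimal, and (CQ) holds trivially.

Suppose that (3) and (5) hold at the origin with $m\le k$. Let $(s(h),t(h))$ be the $Y$-component of $\gamma(h)$, and let $T'$ be the corresponding adjacent set of $\operatorname{epi}\psi$. By Proposition 3.1(iii), $0\in T'$ and $\lambda\ge0$ on $T'$ near $0$. This is impossible if $s\equiv t\equiv0$, since then $T'=\{(s,t)\mid t\ge-|s|\}$.

In every other case,
$$h^{-m}\big(t(h)-\psi(s(h))\big)\to+\infty\ \text{ or }\ -\infty.$$
This is clear if $s\equiv0$. If $s(h)\sim ch^j$ with $c\neq0$, then $t+|s|$ is a polynomial for small $h>0$, while $|s|^{1+1/k}$ has the noninteger order $j+j/k<m$. Thus $T'$ is the whole plane or is empty, a contradiction. Hence $m>k$.

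Now take $\psi(s)=-|s|+|s|/\log(1/|s|)$ for $0<|s|\le\exp(-1)$, and $\psi(s)=0$ otherwise. The same argument excludes every order $m$. So for general maps, adjacent epiderivatives cannot replace the composed ones used in the next section.

## 5 Higher Order Kuhn-Tucker Type Optimality Conditions

The multiplier rule itself needs neither tameness nor closedness of $E$.

**Theorem 5.1** (Necessary condition) *Let $(x_0,y_0)$ be a local Henig minimal solution of (SOP), and let (CQ) hold. Let $\mathbf d$ be a possibly empty chain of critical vectors for $E$ at $p_0$. Assume one of the following:*

(i) *$T_E^c(p_0,\mathbf d)$ is convex;*

(ii) *$\dim X=n<\infty$, $Y$ and $Z$ are Gâteaux smooth Banach spaces, and $B$ is bounded.*

*Then there are a chain $\mathbf d'$ extending $\mathbf d$ and multipliers $\lambda\in C^\triangle(B)$, $\mu\in D^*$ such that*
$$\mu(z_0)=0,\qquad(0,0)\in D_w^c(F,G)(p_0,\mathbf d')(0),$$
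$$\lambda(y)+\mu(z)\ge0\quad\text{for all }(y,z)\in D_w^c(F,G)(p_0,\mathbf d')(X).$$
*In case (i) one may take $\mathbf d'=\mathbf d$. In case (ii) at most $n+2$ vectors are added, and at most $n+1$ if $z_0=0$. If all spaces are finite-dimensional and $E$ is tame, this epiderivative is a weak adjacent epiderivative of some order.*

**Proof.** Combine Propositions 4.1 and 3.1(ii). The last assertion follows from Proposition 2.2. □

By Proposition 2.1(ii) and Lemma 4.1, case (i) contains the joint multiplier rule of [3, Theorem 6.1].

**Example 5.1** Both bounds in case (ii) are attained for every $n\ge1$. Let $Y=\mathbb R^2$, with $C$ and $B$ as in (9), and let $Z=\mathbb R$, $D=\mathbb R_+$. For $a\in\mathbb R^N$ and $1\le j\le N+1$, define
$$f_j(a,s)=-|s|+\sum_{i=j}^N2^{-i}\big(\|(a_i,\dots,a_N,s)\|_2-a_i\big),\qquad K_j=\{(a,s,t)\mid t\ge f_j(a,s)\}.$$
Each $f_j$ is Lipschitz, positively homogeneous and directionally differentiable. It is 2-Lipschitz in $s$ and satisfies $f_j\ge-|s|$. Also, $f_1$ is nonincreasing in $a_1$.

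Call a cone *oblique* if it is invariant under translation along some line $\mathbb R(a,0,1)$. By (T1), contingent cones of oblique cones are oblique.

We claim that, for $j\le N$ and $d\in K_j$, the cone $T_{K_j}(d)$ is $K_j$, or $K_{j+1}$, or oblique. At interior points it is the whole space. At a boundary point it is the epigraph of the directional derivative of $f_j$. Write $b=(a_{j+1},\dots,a_N,s)$, so that
$$f_j=2^{-j}\big(\|(a_j,b)\|_2-a_j\big)+f_{j+1},$$
where $f_{j+1}$ depends only on $b$. There are three cases.

- If $(a_j,b)=0$, the cone is $K_j$.
- If $b=0$ and $a_j>0$, the first term has zero derivative, and the cone is $K_{j+1}$.
- Otherwise the first term is differentiable, with negative partial derivative in $a_j$. The cone is then oblique.

It follows that a chain of length at most $N$ for $K_1$ at $0$ ends in some $K_j$ or in an oblique cone.

Every $\lambda\in C^\triangle(B)$ has $\lambda(0,1)>0$, so $\lambda(s,t)$ takes negative values on each oblique cone. It also takes negative values on each $K_j$. To see this, choose $a_N,a_{N-1},\dots,a_j$ successively large, which gives $\inf_af_j(a,\pm1)=-1$. Hence both $(1,-\frac12)$ and $(-1,-\frac12)$ occur as $(s,t)$-components of points of $K_j$, and $\lambda$ is negative at one of them. Thus a multiplier $\lambda$ requires a chain of length at least $N+1$.

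(a) Let $N=n$, $F(x)=\{(s,t)\mid t\ge f_1(x,s)\}$ and $G\equiv\{0\}$. Then $E=K_1\times\mathbb R_+$, the origin is Henig minimal, and (CQ) holds. The composed cones of $E$ are products of those of $K_1$ with $\mathbb R_+$ or $\mathbb R$. By Proposition 3.1(iii) and homogeneity, a supporting pair is nonnegative on the entire composed cone. So $n+1$ vectors are needed, even for semialgebraic data.

(b) Let $N=n+1$, and let $E'$ be the image of $K_1$ under
$$(a,s,t)\mapsto(x,y,z)=\big((a_2,\dots,a_N),\,(s,t),\,a_1-1\big).$$
The set $E'$ is the closure of its interior and is stable under addition of $\{0\}\times C\times D$. Choose a dense sequence $(x^i,y^i,z^i)$ in $E'$ that begins with $p_0=(0,0,-1)$ and has pairwise distinct $x^i$. Put $F(x^i)=\{y^i\}$ and $G(x^i)=\{z^i\}$, with empty values elsewhere.

Then $\operatorname{cl}E=E'$ and $(x_0,y_0)$ is Henig minimal. Condition (CQ) holds because $z<0$ near $p_0$. The equation $\mu(z_0)=0$ forces $\mu=0$. So $n+2$ vectors are needed.

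**Remark 5.1** Neither hypothesis on the spaces in Theorem 5.1(ii) can be dropped.

Example 5.1(a) works with $X=\ell_2$ and $N=\infty$. To compute $\inf_af_j(a,\pm1)$, set all sufficiently late coordinates of $a$ equal to zero. In this example no finite chain admits multipliers.

Next let $X=\mathbb R$, $G\equiv\{0\}$ and $Y=\ell_1(\Gamma)\times\mathbb R$, with $\Gamma$ uncountable. Take
$$C=\{(s,t)\mid t\ge2\|s\|\},\qquad B=\{(s,1)\mid\|s\|\le1/2\},\qquad F\equiv\{(s,t)\mid t\ge-\|s\|\}.$$
The origin is Henig minimal and (CQ) holds. Every composed cone of the value of $F$ is either $Y$ or has the form
$$\Big\{(s,t)\ \Big|\ t\ge\sum_{i\in\Gamma_0}\sigma_is_i-\sum_{i\notin\Gamma_0}|s_i|\Big\},$$
with $\Gamma_0$ countable and $\sigma_i=\pm1$. Such a cone contains $(\pm e_i,-1)$ for some unit coordinate vector $e_i$. So again no multiplier exists.
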